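# THE LIMITING LOCAL CONVERGENCE FACTOR OF SERIAL AND PARALLEL SOR WITH CONSTANT STEPSIZE ON GAUSSIAN LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the symmetric linear complementarity problem that gives the least 2–norm solution of a system of Gaussian inequalities in $n$ unknowns, when $n\to\infty$ and about $rn$ constraints are active, $0<r<1$. Consider successive overrelaxation (SOR) with $p$ processors, $k$ sweeps between synchronizations, relaxation factor $\omega\in(0,2)$ and a constant stepsize. We compute its limiting convergence factor $\rho$ near the solution on the optimal face. With probability tending to one, the $i$th power of the iteration matrix has energy norm at most $C(\rho+\epsilon)^i$ for all $i$, and at least $\rho^i/2$ for $i=O(\ln n)$. For $k=1$ the spectral radius converges to $\rho$ in probability.

Three consequences follow. As the limiting condition number $\kappa$ grows, serial SOR with the best $\omega$ has $1-\rho\sim\frac{64}{9}\kappa^{-3/4}$. For fixed $p\ge2$, the best value of $1-\rho$ over all $k$, $\omega$ and constant stepsizes is only of order $\kappa^{-1}$. Yet for $k=1$, every $r$, and $\omega$ close enough to 2, two processors have a smaller factor than one, each using its best stepsize.

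**Key Words:** Parallel algorithms, SOR, linear complementarity problem, average–case analysis, Wishart matrices, free probability

**Abbreviated Title:** SOR on Gaussian LCPs.

## 1. INTRODUCTION

In this paper we determine how fast SOR converges on a random instance of the linear complementarity problem (LCP)

$$Mz+q\ge0,\quad z\ge0,\quad z^T(Mz+q)=0,$$

where $M$ is symmetric and positive semidefinite. One SOR sweep replaces each component in turn by

$$z_l\leftarrow\big(z_l-\omega(M_lz+q_l)/M_{ll}\big)_+ .\tag{1.1}$$

The parallel algorithm of [Mangasarian & De Leone86] gives each processor a block of rows and synchronizes after every sweep. The algorithm of [Thompson87] allows several sweeps between synchronizations. Thompson's experiments on random linear programs showed that extra sweeps did not pay near the solution, and that two processors sometimes needed fewer iterations than one. She asked for a better criterion for the number of sweeps. Comparisons of this kind require the convergence factor itself, and upper bounds do not suffice.

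The classical exact theory, [Young54], treats consistently ordered matrices. There the best $\omega$ lowers the iteration count from order $\kappa$ to order $\kappa^{1/2}$. For general matrices, [Luo & Tseng92] prove linear convergence and [Oswald & Zhou17] give upper bounds under random reordering. Exact average–case rates are known for methods whose iterates are polynomials in $M$; see [Pedregosa & Scieur20] and [Deift & Trogdon21]. Those analyses do not cover SOR, whose iteration matrix is nonnormal and depends on the triangular part of $M$. To our knowledge the limiting spectral radius on Wishart matrices has not been determined even for the Gauss–Seidel method.

We compute the factor for every $p$, $k$, $\omega\in(0,2)$ and constant stepsize $\lambda>0$. Put $\beta=1-\omega$ and $\ell(x)=(x-1)/\ln x$, with $\ell(0)=0$ and $\ell(1)=1$. For one sweep the answer is

$$\rho=\max_{\zeta\in\partial\mathcal U_p}\Big|1-\lambda p+\lambda(\zeta+p-1)\exp\Big(-\frac{r\omega}{p}\,\frac{\zeta-1}{\zeta-\beta}\Big)\Big|,\tag{1.2}$$

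$$\mathcal U_p=\Big\{\zeta\in\mathbb C:\ |\zeta-\beta|^2>r\omega^2\,\ell\Big(1+\frac{|\zeta|^2-1}{p}\Big)\Big\}.$$

The results concern dense Gaussian data and iterates near the solution on the optimal face. A constant stepsize replaces the line search of [Thompson87]. The limit $n\to\infty$ is always taken before the other parameters are varied or optimized.

The proofs use free probability. Triangular truncations of free random variables go back to [Dykema & Haagerup04]. Regions defined through $\ell$ also occur for the free multiplicative Brownian motion, [Driver, Hall & Kemp22], and for triangular elliptic operators, [Belinschi, Yin & Zhong24]. Our factorization on Fock space is modeled on [Haagerup97], and our treatment of free sums follows [Lehner01].

Section 2 recalls the algorithm and reduces the random LCP to a linear problem. Section 3 solves a limiting model. Section 4 proves the main result, Theorem 4.3, and Section 5 applies it to the choice of $\omega$, $p$ and $k$.

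Our notation is as follows. The matrix $A_{\mathcal I}$ consists of the rows of $A$ indexed by $\mathcal I$. The norm $\|\cdot\|$ is the Euclidean norm or the operator norm, and $\|\cdot\|_M$ is the operator norm induced by $(z^TMz)^{1/2}$. The spectrum of $X$ is $\operatorname{sp}X$, and $\operatorname{Re}X=(X+X^*)/2$. We put $\delta(X)=1/\|X^{-1}\|$, or $0$ if $X$ is not invertible. "With high probability" means with probability tending to one as $n\to\infty$. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line. Throughout, $0<r<1$, $s=r/p$ and $0<\omega<2$.

## 2. THE MULTI–SWEEP ALGORITHM ON A RANDOM PROBLEM

Let $\mathcal I_1,\dots,\mathcal I_p$ be a consecutive partition of the rows.

**Algorithm 2.1** (Multi–sweep SOR of [Thompson87], with constant stepsize)

*Direction Generation.* Processor $j$ starts from $z^i$, keeps the components outside $\mathcal I_j$ fixed, and makes $k$ sweeps (1.1) through $\mathcal I_j$. Let $d^i_{\mathcal I_j}$ be its total change.

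*Step Generation.* $z^{i+1}=z^i+\lambda d^i$.

Serial SOR is the case $p=k=\lambda=1$.

The **random LCP** has $M=AA^T$ and $q=-b$. Here $A$ has $n$ columns, $p$ blocks of $\lfloor2sn\rfloor$ rows, and independent $N(0,1/n)$ entries. The components of $b$ have symmetric densities and are independent of each other and of $A$. If $z$ solves this LCP, then $A^Tz$ is the least 2–norm solution of $Ax\ge b$.

The **Gaussian model** is Algorithm 2.1 without the projection $(\cdot)_+$, applied to $M=AA^T$. Here $A\in\mathbb R^{m\times n}$ has independent $N(0,1/n)$ entries, and its block sizes are any integers with

$$\big|\,|\mathcal I_j|-sn\,\big|\le n^{2/3}.\tag{2.1}$$

Its iteration matrix is denoted by $B$. The condition number of $M$ tends to

$$\kappa=(1+\sqrt r)^2/(1-\sqrt r)^2.$$

The next proof is a sign invariance argument, as in [Wendel62] and [Todd86].

**Theorem 2.1.** *(Reduction to the Gaussian model) With high probability the random LCP has a unique solution $\bar z$, this solution is nondegenerate, and its support $S$ has block sizes $|S\cap\mathcal I_j|$ satisfying (2.1). Near $\bar z$, Algorithm 2.1 preserves the face $z_{S^c}=0$ and multiplies the error on that face by the matrix $B$ built from $A_S$. Given $S$, the spectral radius of $B$ and the norms $\|B^i\|_{M_{SS}}$ have the same joint law as in the Gaussian model.*

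**Proof :** Let $\bar m$ be the order of the LCP, and fix $S$ with $|S|\le n$. The $\bar m$ components of

$$z_S=-M_{SS}^{-1}q_S,\qquad w_{S^c}=q_{S^c}+M_{S^cS}z_S$$

are almost surely nonzero. Let $\mathcal E_S$ be the event that they are all positive. Changing the sign of $(A_l,b_l)$ preserves the law of the data and changes the sign of the $l$th component only. Hence $\mathcal E_S$ has probability $2^{-\bar m}$, and it is independent of every function of $A$ that is invariant under sign changes of rows. The spectral radius and the norms in the statement are such functions.

All solutions of a symmetric semidefinite LCP have the same $Mz$. So on $\mathcal E_S$ every solution vanishes off $S$, and the solution is unique. The events $\mathcal E_S$ are therefore disjoint. By concentration of the binomial law, those satisfying (2.1) have total probability tending to one. Finally, near a nondegenerate solution the projection is inactive on $S$ and returns zero off $S$. ∎

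We now work in the Gaussian model. If $e$ is the error and $x=A^Te$, updating row $l$ multiplies $x$ by $I-\omega A_l^TA_l/\|A_l\|^2$. A sweep through $\mathcal I_j$ thus multiplies $x$ by

$$P_j=I-A_{\mathcal I_j}^T(D_j/\omega+L_j)^{-1}A_{\mathcal I_j},\tag{2.2}$$

where $D_j$ and $L_j$ are the diagonal and strictly lower triangular parts of $M_{\mathcal I_j\mathcal I_j}$. Hence

$$A^TB=(I-\lambda N)A^T,\qquad N=\sum_{j=1}^p(I-P_j^k).$$

We have $N=N'\oplus0$, where $N'$ acts on the row space of $A$, and $\|B^i\|_M=\|(I-\lambda N')^i\|$.

Split each block into $h=\lceil n^{1/10}\rceil$ consecutive groups whose sizes differ by at most one. For a group $\alpha$ put $W_\alpha=A_\alpha^TA_\alpha$. Define $N^{[h]}$ like $N$, with $P_j$ replaced by the ordered product of the factors $I-\omega W_\alpha$ over the groups of block $j$.

**Lemma 2.2.** *With high probability the following hold.*

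*(a) $\|P_j^kx\|^2\le\|x\|^2-c\|A_{\mathcal I_j}x\|^2$ for all $x$, where $c$ depends only on $\omega$.*

*(b) $M\ge\frac12(1-\sqrt r)^2I$ and $\operatorname{Re}N'\ge cI$.*

*(c) Each $I-\omega W_\alpha$ is a contraction, and $\|N-N^{[h]}\|\le Ch^{-1/2}$.*

**Proof :** The singular values of $A_{\mathcal I}$ lie within $(|\mathcal I|^{1/2}+t)/\sqrt n$ of 1, except with probability $2e^{-t^2/2}$, [Davidson & Szarek01]. This gives the bound on $M$. It also gives, simultaneously for all intervals $\mathcal I$ of rows,

$$\|M_{\mathcal I\mathcal I}-I\|\le C\sqrt{(|\mathcal I|+\ln n)/n}.$$

Bisect $\mathcal I$ repeatedly. The strictly lower triangular part of $M_{\mathcal I\mathcal I}$ is a sum of block diagonal matrices, one for each depth, whose blocks are off–diagonal corners of matrices $M_{\mathcal J\mathcal J}-I$. Summing over the depths bounds its norm by $C(\sqrt{|\mathcal I|/n}+n^{-1/3})$.

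With $y=(D_j/\omega+L_j)^{-1}A_{\mathcal I_j}x$ we have

$$\|P_jx\|^2=\|x\|^2-(2/\omega-1)\,y^TD_jy.\tag{2.3}$$

Since $\|D_j/\omega+L_j\|\le C/\omega$, this proves (a). The rest of (b) follows from $2x^T(I-P_j^k)x\ge\|x\|^2-\|P_j^kx\|^2$.

For (c), note first that $\|W_\alpha\|\le1+o(1)<2/\omega$. The product of the $I-\omega W_\alpha$ is given by (2.2), with $D_j$ replaced by $I$ and with the entries of $L_j$ inside groups deleted. This changes $D_j/\omega+L_j$ by $O(h^{-1/2})$. The inverse of that matrix is bounded, because its real part is at least $(1/\omega-1/2)D_j$. ∎

## 3. SPECTRUM OF THE LIMITING OPERATOR

Let $\mathcal F=\bigoplus_{d\ge0}L^2([0,s]^d)$. Its elements are functions of words $u=(u_1,\dots,u_d)$ with letters in $[0,s]$. Let $\Omega$ be the indicator of the empty word, and let $\mathcal H=\Omega^\perp$. Define $\mathbf A:\mathcal F\to\mathcal H$ by

$$(\mathbf A\phi)(t,u)=\phi(t,u)+\phi(u),\qquad\text{so that}\qquad(\mathbf A^*\psi)(u)=\psi(u)+\int\psi(t,u)\,dt.$$

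For an interval $J$, let $\chi_J$ be the projection on words with first letter in $J$. Put $\mathbf W(J)=\mathbf A^*\chi_J\mathbf A$ and $\tau(X)=\langle X\Omega,\Omega\rangle$. This is the standard Fock space model of the free Poisson process, [Nica & Speicher06, Lecture 13]. For disjoint intervals the $\mathbf W(J)$ are free with respect to $\tau$, and they have free Poisson laws of rates $|J|$. Thus $\tau$ is a trace on the $C^*$–algebra they generate. Induction on word length shows that $\Omega$ is cyclic, so $\tau$ is faithful. We write $\|X\|_2=\tau(X^*X)^{1/2}$.

For a bounded kernel $K$ on $[0,s]^2$, define operators on $\mathcal H$ by

$$(K_0\psi)(t,u)=\int K(t,t')\psi(t',u)\,dt',\qquad (K_+\psi)(t,u)=K(t,u_1)\psi(u),$$

$$(K_-\psi)(t,u)=\int K(t,t')\psi(t',t,u)\,dt',$$

where $\psi$ vanishes on the empty word. Put $[K]=K_0+K_++K_-$. Its norm is at most three times the largest $L^2$ norm of a row or column of $K$. With $\mathbf L=[1_{t'<t}]$ we have

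$$\mathbf M:=\mathbf A\mathbf A^*=1+[1]=1+\mathbf L+\mathbf L^*,\qquad \mathbf M\ge(1-\sqrt s)^2.$$

The limiting sweep is

$$\mathbf P=1-\mathbf A^*(1/\omega+\mathbf L)^{-1}\mathbf A.$$

Identity (2.3) holds for $\mathbf P$, with $D_j=1$. Hence $\mathbf P=\mathbf P'\oplus1$ with $\|\mathbf P'\|<1$. The identity summand acts on $\ker\mathbf A$, whose projection has trace $1-s$, the atom of the free Poisson law.

Let $\mathbf P_1,\dots,\mathbf P_p$ be free copies of $\mathbf P$ in the reduced free product, and put

$$\mathbf N=\sum_{j=1}^p(1-\mathbf P_j^k).$$

Define $\mathbf N^{[h]}$ as in Section 2, using $h$ equal subintervals of $[0,s]$. For disjoint $J,J'$ we have $\chi_J\mathbf M\chi_{J'}=[1_{J\times J'}]$. So the proof of Lemma 2.2(c) gives

$$\|\mathbf N-\mathbf N^{[h]}\|\le Ch^{-1/2}.\tag{3.1}$$

Let $\operatorname{des}u$ be the number of indices $l$ with $u_l>u_{l+1}$. Euler's generating function for descents of permutations reads

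$$\sum_{d\ge0}y^d\int_{[0,1]^d}x^{\operatorname{des}u}\,du=E(x,y):=\frac{x-1}{x-e^{(x-1)y}},$$

with $E(1,y)=1/(1-y)$. For $x\ge0$ the coefficients are nonnegative. The radius of convergence in $y$ is therefore the first positive pole, $1/\ell(x)$. For $\zeta\ne\beta$ put

$$a=\frac{\omega}{\zeta-\beta},\qquad T=(\zeta-1)a,\qquad f(\zeta)=\zeta e^{-sT},$$

and let $\mathcal U=\{\zeta:|\zeta-\beta|^2>s\omega^2\ell(|\zeta|^2)\}$. This open set contains 1 and all large $\zeta$. Its closure does not contain $\beta$, and its boundary does not contain 0.

For $\zeta\in\mathcal U$ define $\Psi_\zeta\in\mathcal F$ by $\Psi_\zeta(u)=(-a)^d\zeta^{\operatorname{des}u}$ on words of length $d$. Then

$$\langle\Psi_\zeta,\Psi_{\zeta'}\rangle=E\big(\zeta\overline{\zeta'},\,s\,a\overline{a'}\big),\tag{3.2}$$

and $\|\Psi_\zeta\|\to\infty$ as $\zeta$ tends to a point of $\partial\mathcal U$.

**Theorem 3.1.** *(Spectrum of one sweep)*

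*(a) If $\zeta\in\mathcal U$ and $\mu=f(\zeta)\ne1$, then $\mu-\mathbf P$ is invertible and*
$$(\mu-\mathbf P)^{-1}\Omega=\frac{e^{sT}}{\zeta-1}\,\Psi_\zeta .$$

*(b) The map $f$ is one–to–one on $\mathcal U$, and $f(\partial\mathcal U)\subset\operatorname{sp}\mathbf P'$. The set $f(\mathcal U)$ is a union of components of $\mathbb C\setminus\operatorname{sp}\mathbf P'$, including the unbounded one.*

**Proof :** Let $K(t,t')$ equal $\mu$ for $t'<t$ and 1 otherwise. Put

$$X=(\mu-1)(1/\omega+\mathbf L)+\mathbf M=1+\frac{\mu-1}{\omega}+[K].$$

If $X$ is invertible, then

$$(\mu-\mathbf P)^{-1}=(1-\mathbf A^*X^{-1}\mathbf A)/(\mu-1).\tag{3.3}$$

We factor $X$. Since $\mu\ne1$, we have $\zeta\ne1$. Put

$$\gamma=\frac{\mu-1}{T}=\frac{\mu-1}{\omega}+\frac{\mu-1}{\zeta-1}.$$

If $(\gamma+K)\phi=0$ in $L^2[0,s]$, then $\phi'=-T\phi$ and $\phi(s)=\mu\phi(0)$. Since $\zeta\ne1$, this forces $\phi=0$. As $K$ is compact, $\gamma+K$ is invertible, and hence so is $\gamma+K_0$.

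Let $Z(t,t')$ equal $ae^{-T(t-t')}$ for $t<t'$ and $\zeta ae^{-T(t-t')}$ for $t>t'$. Then

$$\int_0^sZ(t,t')\,dt=1-\frac{\mu-1}{\zeta-1}\,e^{Tt'}.\tag{3.4}$$

As a function of $t$, the kernel $\gamma Z+KZ$ equals 1 at $t=0$, has zero derivative for $t\ne t'$, and jumps by $\mu-1$ at $t'$. Hence $Z=(\gamma+K)^{-1}K$, which commutes with $K$. Letting $t$ increase to $t'$ gives $(KZ)(t',t')=1-\gamma a$. Therefore

$$(\gamma+K_0)Z_+=K_+,\qquad Z_-(\gamma+K_0)=K_-,\qquad K_-Z_+=1-\frac{\mu-1}{\zeta-1}.$$

These three identities give

$$X=(1+Z_-)(\gamma+K_0)(1+Z_+).$$

The exponentials telescope in powers of $Z_\pm$, so

$$\|Z_\pm^d\|^2\le C|a|^{2d}\int_{[0,s]^d}|\zeta|^{2\operatorname{des}u}\,du.$$

The right side decays geometrically because $\zeta\in\mathcal U$. Thus $X$ is invertible.

Put $G=e^{sT}/(\zeta-1)$. The vector $\mathbf A\Omega$ is the constant 1 on words of length one, and $Z_-$ annihilates it. Also $(\gamma+K)^{-1}1=GTe^{-Tt}$. So $\psi=X^{-1}\mathbf A\Omega$ is given on words of length $d$ by

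$$\psi(u)=GTe^{-Tu_1}(-a)^{d-1}\zeta^{\operatorname{des}u}.$$

By (3.4), $\mathbf A^*\psi$ equals $-(\mu-1)G\Psi_\zeta$ on nonempty words. On the empty word it equals $G(1-e^{-sT})=1-(\mu-1)G$. Now (3.3) gives (a).

By (a), $\mu\ne1$ determines $a$ and hence $\zeta$. Since $f$ is an open map, it is one–to–one on all of $\mathcal U$. It follows that $f(\partial\mathcal U)$ misses $f(\mathcal U)$, which contains 1. The resolvent is unbounded as $\zeta\to\partial\mathcal U$, so $f(\partial\mathcal U)\subset\operatorname{sp}\mathbf P'$. Finally, $f(\zeta)\to\infty$ as $\zeta\to\infty$. So $f(\mathcal U)$ is an unbounded open set that avoids $\operatorname{sp}\mathbf P'$ and has its boundary in $\operatorname{sp}\mathbf P'$. This proves (b). ∎

We can now define the convergence factor. Let $\mathcal W$ be the open set of those $w$ whose $k$th roots $\mu_1,\dots,\mu_k$ all lie in $f(\mathcal U)$. It contains every $w$ with $|w|\ge1$. Write $\mu_l=f(\zeta_l)$, $a_l=\omega/(\zeta_l-\beta)$ and $\pi_l=\zeta_l/(kw(\zeta_l-1))$. We have the partial fraction expansion

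$$w(w-\mathbf P^k)^{-1}=\frac1k\sum_l\mu_l(\mu_l-\mathbf P)^{-1}.\tag{3.5}$$

With Theorem 3.1 it gives $(w-\mathbf P^k)^{-1}\Omega=\sum_l\pi_l\Psi_{\zeta_l}$ for $w\ne0,1$. So the trace and the squared 2–norm of $(w-\mathbf P^k)^{-1}$ are

$$g(w)=\sum_l\pi_l,\qquad H(w)=\sum_{l,l'}\pi_l\overline{\pi_{l'}}\,E\big(\zeta_l\overline{\zeta_{l'}},\,s\,a_l\overline{a_{l'}}\big).$$

These extend continuously to $w=0$ if $0\in\mathcal W$. At $w=1$, the functions $1/g$ and $|g|^2/H$ extend with values $0$ and $1-s$. For $p\ge2$ put

$$\mathcal S=\Big\{w\in\mathcal W:\frac{|g|^2}{H}>1-\frac1p\Big\},\qquad\Theta(w)=p(1-w)+\frac{p-1}{g(w)},\qquad\Gamma=\Theta(\partial\mathcal S).$$

For $p=1$ put $\Gamma=\{1-f(\zeta)^k:\zeta\in\partial\mathcal U\}$. In both cases define

$$\rho=\rho(r,\omega,p,k,\lambda)=\max_{\theta\in\Gamma}|1-\lambda\theta|.\tag{3.6}$$

**Theorem 3.2.** *(Spectrum of the parallel iteration) The set $\Sigma=\operatorname{sp}\mathbf N\setminus\{0\}$ is compact, it contains $\Gamma$, and $\rho=\max_{\theta\in\Sigma}|1-\lambda\theta|$. If $p\ge2$, the closure of $\mathcal S$ lies in $\mathcal W$, and $\Theta$ maps $\mathcal S$ one–to–one onto a union of components of $\mathbb C\setminus\Sigma$. If $k=1$, then $\rho$ is given by (1.2).*

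**Proof :** For $p=1$ this follows from Theorem 3.1 and the maximum principle. Let $p\ge2$. The set $\mathcal S$ contains all large $w$, and it contains 1 because $s<1/p$.

Suppose $w$ tends to a point $w_0\in\partial\mathcal W$. Along a subsequence, some $\zeta_l$ tends to a point of $\partial\mathcal U$. Hence $0<|w_0|<1$, and $g$ stays bounded. Also $H\to\infty$, because $(\mu_l-\mathbf P)^{-1}$ is a bounded operator times $(w-\mathbf P^k)^{-1}$. So the closure of $\mathcal S$ lies in $\mathcal W$.

Let $w\in\mathcal S\setminus\{1\}$ and put $Y_j=g^{-1}(w-\mathbf P_j^k)^{-1}-1$. Then $\tau(Y_j)=0$, and $v:=\|Y_j\|_2^2=H/|g|^2-1$ satisfies $(p-1)v<1$. Moreover

$$\mathbf N-\Theta(w)=g^{-1}\Big(1-\sum_jY_j(1+Y_j)^{-1}\Big).$$

Let $R_d$ be the sum of all products $Y_{j_1}\cdots Y_{j_d}$ in which adjacent indices differ, with $R_0=1$. We show that $R=\sum_dR_d$ converges in norm, by the argument of Haagerup's inequality.

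On the free product space, let $\Pi_j$ project on the tensors whose first factor belongs to copy $j$. Then $Y_j=Y_j^++Y_j^0+Y_j^-$, where

$$Y_j^+=\Pi_jY_j(1-\Pi_j),\qquad Y_j^0=\Pi_jY_j\Pi_j,\qquad Y_j^-=(1-\Pi_j)Y_j\Pi_j,$$

and $(Y_j^+)^*Y_j^+=Y_j^-(Y_j^-)^*=v(1-\Pi_j)$. The $\Pi_j$ are mutually orthogonal. So a product in $R_d$ reduces to $2d+1$ terms, each consisting of factors $Y^+$, then at most one $Y^0$, then factors $Y^-$.

The products of $e$ factors $Y^+$ that occur have orthogonal ranges and norm $v^{e/2}$, and there are $p(p-1)^{e-1}$ of them. The same holds for the adjoints of the products of factors $Y^-$. Fixing the indices at the junction, we obtain

$$\|R_d\|\le Cd\,((p-1)v)^{(d-1)/2}.$$

The same bound holds when the first or the last index is prescribed.

The part $R^{(j)}$ of $R$ with first index $j$ satisfies $R^{(j)}=Y_j(R-R^{(j)})$. Together with the analogous identity for the last index, this gives $(\mathbf N-\Theta(w))^{-1}=gR$. By freeness the products are orthogonal in the 2–norm, so

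$$\tau\big((\mathbf N-\Theta)^{-1}\big)=g,\qquad\|(\mathbf N-\Theta)^{-1}\|_2^2=|g|^2\Big(1+\frac{pv}{1-(p-1)v}\Big).\tag{3.7}$$

Letting $w\to1$ shows that $0=\Theta(1)$ lies in $\operatorname{sp}\mathbf N$. By (3.7), any other value of $\Theta$ determines $g$ and hence $w$. So the holomorphic map $\Theta$ is one–to–one on $\mathcal S$. It covers a neighborhood of 0. Thus $\Sigma$ is compact and $0\notin\Gamma$.

The norm in (3.7) tends to infinity at $\partial\mathcal S$, so $\Gamma\subset\Sigma$. Also $\Theta(w)\sim-w$ at infinity. As in Theorem 3.1, $\Theta(\mathcal S)$ is a union of components of $\mathbb C\setminus\Sigma$, including the unbounded one. The boundary of that component lies in $\Gamma$, which gives the formula for $\rho$.

If $k=1$, then $w=\zeta e^{-sT}$, $1/g=(\zeta-1)e^{-sT}$ and $H/|g|^2=E(|\zeta|^2,s|a|^2)$. Substitution gives $\mathcal S=f(\mathcal U_p)$ and $\Theta=p-(\zeta+p-1)e^{-sT}$. This is (1.2). ∎

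## 4. THE CONVERGENCE FACTOR

We pass from $\mathbf N$ to $N$ by means of the following result of [Bandeira, Cipolloni, Schröder & van Handel24].

**Theorem 4.1.** *(Two–sided spectral approximation) Let $X=X_0+\sum_i\xi_iX_i$, where the $X_i$ are fixed Hermitian matrices of order $d$ and the $\xi_i$ are independent standard Gaussians. Let $X_{\rm free}=X_0\otimes1+\sum_iX_i\otimes s_i$, where the $s_i$ are free standard semicircular elements. Put $\sigma^2=\|\sum_{i\ge1}X_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-e^{-t^2}$, the Hausdorff distance between $\operatorname{sp}X$ and $\operatorname{sp}X_{\rm free}$ is at most $C(\sigma v)^{1/2}(\ln d)^{3/4}+Cvt$, where $C$ is universal.*

**Lemma 4.2.** *For every bounded set of $\theta\in\mathbb C$, with high probability*

$$|\delta(\theta-N)-\delta(\theta-\mathbf N)|\le Cn^{-1/20}$$

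*throughout the set.*

**Proof :** The function $\delta$ is 1–Lipschitz. By Lemma 2.2(c) and (3.1), it suffices to compare $N^{[h]}$ with $\mathbf N^{[h]}$.

A tilde will mean that the Gaussian entries of $A$ have been replaced by free semicircular elements of variance $1/n$. Let $\varrho_\alpha$ be the size of group $\alpha$ divided by $n$. By the free Wick formula, a mixed moment of the $\tilde W_\alpha$ is a sum over the noncrossing partitions that join only equal indices, and each block contributes its $\varrho_\alpha$. So the $\tilde W_\alpha$ are free Poisson elements of rates $\varrho_\alpha$, and they are free.

Under a faithful trace, joint moments determine spectra. We may therefore realize this family on a full Fock space as $(l_\alpha+\sqrt{\varrho_\alpha})(l_\alpha^*+\sqrt{\varrho_\alpha})$, where the $l_\alpha$ are creation operators of orthonormal vectors. Changing every rate to $s/h$ gives a realization of $\mathbf N^{[h]}$. By (2.1), this moves each factor by $O(n^{-1/6})$. The factors are contractions, so

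$$|\delta(\theta-\tilde N^{[h]})-\delta(\theta-\mathbf N^{[h]})|\le Chn^{-1/6}.$$

It remains to compare $N^{[h]}$ with $\tilde N^{[h]}$. We use a linearization, as in [Haagerup & Thorbjørnsen05]. Put

$$\mathcal D=\begin{bmatrix}0&\theta-N^{[h]}\\(\theta-N^{[h]})^*&0\end{bmatrix}.$$

For bounded real $e$, write out the linear system with matrix $e-\mathcal D$. At every application of a factor $I-\omega W_\alpha$, introduce new unknowns by

$$y=A_\alpha x_{\rm old},\qquad x_{\rm new}=x_{\rm old}-\omega A_\alpha^Ty.$$

The matrix $\mathcal L$ of the enlarged system has $O(h)$ block rows, and $(e-\mathcal D)^{-1}$ is a corner of $\mathcal L^{-1}$. Since the factors are contractions, elimination shows that every block of $\mathcal L^{-1}$ has norm at most $C(1+\|(e-\mathcal D)^{-1}\|)$. Hence

$$\delta(\mathcal L)\le\operatorname{dist}(e,\operatorname{sp}\mathcal D)\le Ch\,\delta(\mathcal L),$$

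and the same holds with tildes.

The matrix $\mathcal L$ is affine in $A$. Each entry of $A$ occurs $4k$ times, and each block row and block column contains at most one Gaussian block. So the Hermitian dilation of $\mathcal L$ has $\sigma\le C$ and $v\le Cn^{-1/2}$. Apply Theorem 4.1 with $t=\ln n$ at all points $(\theta,e)$ of a grid of mesh $1/n$. With high probability, $|\delta(\mathcal L)-\delta(\tilde{\mathcal L})|\le Cn^{-1/4}\ln n$ at all of them.

Thus $\operatorname{sp}\mathcal D$ and $\operatorname{sp}\tilde{\mathcal D}$ are within Hausdorff distance $Chn^{-1/4}\ln n$. Since $\delta(\theta-N^{[h]})=\operatorname{dist}(0,\operatorname{sp}\mathcal D)$, the lemma follows. ∎

We come to the main result. Part (c) needs a separate argument, since the eigenvalues of a nonnormal matrix need not approach the spectrum of its limit.

**Theorem 4.3.** *(Convergence factor) Fix $0<r<1$, $0<\omega<2$, integers $p,k\ge1$ and $\lambda>0$. Let $B$ be the iteration matrix of the Gaussian model, and let $\rho$ be given by (3.6).*

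*(a) For every $\epsilon>0$ there is a $C$ such that, with high probability, $\|B^i\|_M\le C(\rho+\epsilon)^i$ for all $i\ge0$.*

*(b) For every $K>0$, with high probability, $\|B^i\|_M\ge\rho^i/2$ for all $i\le K\ln n$.*

*(c) If $k=1$, the spectral radius of $B$ converges to $\rho$ in probability.*

**Proof :** (a) We bound $\delta(\theta-N')$ from below on the set $|1-\lambda\theta|\ge\rho+\epsilon$. Near $\theta=0$ use Lemma 2.2(b). For large $\theta$ use $\|N\|\le2p$. What remains is a compact set disjoint from $\operatorname{sp}\mathbf N$, where Lemma 4.2 applies. Cauchy's integral formula now gives (a).

(b) We may assume $\rho>0$. Choose $\theta_0\in\Gamma$ so that $\mu_0=1-\lambda\theta_0$ has modulus $\rho$, and put $B'=I-\lambda N'$. Since $\theta_0\ne0$, Lemma 4.2 gives a complex unit vector $x$ with $\|(B'-\mu_0)x\|\le Cn^{-1/20}$. By (a),

$$\|B'^ix-\mu_0^ix\|\le\sum_{j<i}\rho^{i-1-j}\|B'^j\|\,\|(B'-\mu_0)x\|\le Ci(\rho+\epsilon)^in^{-1/20}.$$

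If $K\epsilon/\rho<1/40$, this is $o(\rho^i)$ uniformly for $i\le K\ln n$.

(c) Let $F$ be block diagonal with blocks $D_j/\omega+L_j$. For $k=1$ and $\mu=1-\lambda\theta$,

$$\mu-B=\lambda F^{-1}X,\qquad X=M-\theta F.$$

The entries of $X$ are $c_{ij}M_{ij}$, where $c_{ii}=1-\theta/\omega$ and each other $c_{ij}$ is $1$ or $1-\theta$. We first show that, uniformly for $\theta$ in a compact set avoiding 1 and $\omega$,

$$\mathbb E\|X^{-1}\|^{1/2}\le Cn^2.\tag{4.1}$$

The density of $M$ on the positive definite cone is proportional to $(\det M)^{(n-m-1)/2}e^{-n\operatorname{tr}M/2}$, and $\mathbb EM^{-1}=nI/(n-m-1)$. So the logarithmic derivative of the density with respect to an entry $\xi=M_{ij}$, $i\le j$, has mean absolute value at most $n$. A density on the line is bounded by its total variation. Hence the supremum of the conditional density of $\xi$, given the other entries, has mean at most $n$.

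As a function of $\xi$, $\det X$ is almost surely a nonzero polynomial of degree at most two. Its roots depend only on the other entries. Except with probability $4n^3\eta$, every entry is therefore at distance at least $\eta$ from its roots. In that case the first and second derivatives of $\det X$, divided by $\det X$, are at most $2/\eta$ and $2/\eta^2$ in modulus. With $Y=X^{-1}$ and $i<j$, this gives

$$|c_{ii}Y_{ii}|\le\frac2\eta,\qquad|c_{ij}Y_{ji}+c_{ji}Y_{ij}|\le\frac2\eta,\qquad|c_{ij}c_{ji}(Y_{ij}Y_{ji}-Y_{ii}Y_{jj})|\le\frac1{\eta^2},$$

the first bound holding for every index. The numbers $c_{ij}Y_{ji}$ and $c_{ji}Y_{ij}$ thus have sum $O(1/\eta)$ and product $O(1/\eta^2)$. So every entry of $Y$ is $O(1/\eta)$. It follows that $\Pr(\|Y\|>t)\le Cn^4/t$, which proves (4.1).

Now take $0<\rho_1<\rho_2<\rho$, where the circle $|\mu|=\rho_1$ avoids $1-\lambda$ and $1-\lambda\omega$. By (4.1), Markov's inequality and the bounds in the proof of Lemma 2.2, the mean of $\|(\mu-B)^{-1}\|_M^{1/2}$ over this circle is at most $n^3$ with high probability.

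Suppose the spectral radius of $B$ is less than $\rho_1$. Then this function is subharmonic outside the circle and vanishes at infinity. The Poisson formula gives $\|(\mu-B)^{-1}\|_M\le Cn^6$ on $|\mu|=\rho_2$. Hence $\|B^i\|_M\le Cn^6\rho_2^i$, which contradicts (b) when $K$ is large. So the spectral radius is at least $\rho_1$ with high probability. The matching upper bound follows from (a). ∎

**Corollary 4.4.** *(Random LCP) The conclusions of Theorem 4.3 hold for the matrix that governs Algorithm 2.1 near the solution of the random LCP, on its optimal face. For serial SOR,*

$$\sup_{z^0\ge0}\ \limsup_{i\to\infty}\|z^i-\bar z\|^{1/i}\longrightarrow\rho(r,\omega,1,1,1)\quad\text{in probability.}$$

**Proof :** Theorem 4.3 holds for every sequence of block sizes satisfying (2.1), and hence uniformly in them. The first claim then follows from Theorem 2.1.

When the solution is unique, the convex objective has bounded level sets on the orthant. Serial SOR decreases the objective and its accumulation points solve the LCP, [Mangasarian77]. So it converges to $\bar z$, and by nondegeneracy it reaches the optimal face in finitely many sweeps. The supremum is therefore the spectral radius of $B$. ∎

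## 5. CHOICE OF THE PARAMETERS

We begin with one processor.

**Corollary 5.1.** *(Serial SOR) Let $p=k=\lambda=1$ and $\nu=(2-\omega)/\omega$.*

*(a) For $\omega=1$, $\rho=\sqrt x\,\exp\big(r(x^{-1/2}-1)\big)$, where $x\in(0,1)$ solves $x=r\ell(x)$.*

*(b) For $\omega\ne1$,*
$$\ln\rho=\sup_y\ \frac{2\nu}{\nu^2-1}\,(y\coth y+\nu y-r).$$
*The supremum is over the real $y$ with $\min(c_1,c_2)\le r\sinh(y)/y<\max(c_1,c_2)$, where $c_1=(\cosh\frac y2+\nu\sinh\frac y2)^2$ and $c_2=c_1+\nu^2-1$.*

*(c) As $r\to1$,*
$$1-\inf_\omega\rho\sim\tfrac89(1-r)^{3/2}\sim\tfrac{64}9\,\kappa^{-3/4}.$$
*This is attained asymptotically exactly when $2-\omega\sim\frac43(1-r)^{1/2}$.*

**Proof :** For $\omega=1$, $\partial\mathcal U$ is the circle $|\zeta|^2=x$, and $|f|$ is largest at $\zeta=\sqrt x$. This is (a).

For (b), let $x=|\zeta|^2=e^{2y}$. On this circle, $|\zeta-\beta|^2/(\omega^2e^y)$ ranges between $c_1$ and $c_2$, while $\ell(x)=e^y\sinh(y)/y$. So the values of $y$ that occur on $\partial\mathcal U$ form the closure of the stated set. The identity

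$$2\beta\operatorname{Re}\big[(\zeta-1)(\bar\zeta-\beta)\big]=(2-\omega)|\zeta-\beta|^2-\omega(x-\beta^2)$$

shows that on $\partial\mathcal U$

$$\ln|f|^2=\frac{1+\beta}{\beta}\Big(\frac{x-\beta}{\ell(x)}-r\omega\Big).$$

Written in terms of $y$ and $\nu$, this is (b).

For (c), put $\epsilon=1-r$, so that $\kappa\sim16/\epsilon^2$. Suppose first that $\nu^2\ge3\epsilon/4$. With $u=\tanh(y/2)$, the real point $\zeta=e^y$ lies in $\mathcal U$ exactly when $(1+\nu u)^2y/(2u)>r$. This holds at $y=0$. At $y=-1.2\epsilon/\nu$ the left side is at most $1-1.04\epsilon+O(\epsilon^2)<r$. So there is a boundary point in between, and there

$$\ln f=y-\frac{2ru}{1+\nu u}=-\nu yu\ge-\frac{\nu y^2}2\ge-0.84\,\epsilon^{3/2}.$$

Suppose next that $\nu=t\sqrt\epsilon$ with $t^2<3/4$. The convex function $y\coth y+\nu y$ has its minimum $1-(\frac34+o(1))\nu^2$ at $y=-(\frac32+o(1))\nu$. This $y$ is admissible in (b), because $c_2=O(\epsilon)$ and

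$$c_1-r\sinh(y)/y=\big(1-\tfrac{21}{16}t^2+o(1)\big)\epsilon>0.$$

Hence $-\ln\rho=(2t-\frac32t^3+o(1))\epsilon^{3/2}$, uniformly in $t$. The coefficient has its unique maximum $8/9$ at $t=2/3$, and $8/9>0.84$. ∎

On these problems overrelaxation therefore yields the exponent $3/4$, halfway between Young's exponent $1/2$ and the exponent 1 of Gauss–Seidel. The next result shows that a second processor removes this gain, however many sweeps are made.

**Corollary 5.2.** *(Loss of the acceleration) There are absolute constants $c,C$ such that, for $p\ge2$ and $\frac12\le r<1$,*

$$\frac cp(1-r)^2\le1-\inf_{k,\omega,\lambda}\rho\le Cp^2(1-r)^2.$$

**Proof :** For $k=\omega=1$ and $\lambda=1/p$, Lemma 2.2 gives $\|B\|_M^2\le1-c(1-r)^2/p$. With Theorem 4.3(b), this proves the left inequality.

For the right inequality we may assume $\rho<1$. Let $\tau'=\tau/s$ be the normalized trace on the summand where $\mathbf P'$ acts. Put $V=1-\mathbf P'^k$, $m_0=\tau'(V^{-1})$ and $m_1=\operatorname{Re}\tau'(V)$. Near $w=1$,

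$$g(w)=\frac{1-s}{w-1}+sm_0+O(w-1).$$

In the variable $u=(1-r)(1-w)/(1-s)$ this gives

$$\Theta=u-\frac{(r-s)m_0}{(1-r)^2}\,u^2+O(u^3).$$

By Theorem 3.2, the inverse function is univalent on the disc $|\theta|<\operatorname{dist}(0,\Sigma)$. Bieberbach's inequality states that a function $\theta+a_2\theta^2+\cdots$ univalent on $|\theta|<R$ has $R|a_2|\le2$. Hence

$$\operatorname{dist}(0,\Sigma)\le\frac{2(1-r)^2}{(r-s)|m_0|}.$$

Since $\rho<1$, the spectral radius of $\mathbf N$ is at most $2/\lambda$. The trace of an operator lies in the convex hull of its spectrum, [Brown86], so $rm_1\le2/\lambda$. Therefore

$$1-\rho\le\lambda\operatorname{dist}(0,\Sigma)\le\frac{C(1-r)^2}{|m_0|\,m_1}.$$

It remains to show that $|m_0|m_1\ge cs^2$. All constants below are absolute, since $s\le1/2$.

(i) Let $\omega\le1$. By (2.3), $\|\mathbf P'\|\le1-c\omega$. Also $\|1-\mathbf P'\|\le C\omega$. With $e=\min(1,k\omega)$ we obtain $\operatorname{Re}V\ge ce$ and $\|V\|\le Ce$. Thus $m_1\ge ce$ and $\operatorname{Re}m_0\ge c/e$.

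(ii) Let $\omega\ge1$. Since $\mathbf P'^k$ is a contraction, $\operatorname{Re}m_0\ge1/2$. For $|\mu|\ge1$, $\mu\ne1$, Theorem 3.1 gives

$$s\,\tau'\big(\mu(\mu-\mathbf P')^{-1}\big)=\frac{\zeta}{\zeta-1}-(1-s)\frac{\mu}{\mu-1}.$$

The left side is bounded near $\mu=1$, because $\|(1-\mathbf P')^{-1}\|\le\|1/\omega+\mathbf L\|\,\|\mathbf M^{-1}\|\le C$. Elsewhere the right side is bounded, because $|f(\zeta)-1|\le C|\zeta-1|$ for $|\zeta-1|\le1/2$. By (3.5), $|\tau'((\eta+V)^{-1})|\le C/s$ for all $\eta>0$.

In the 2–norm of $\tau'$ we have $\|V\|_2^2\le2m_1$. Taking $\eta=\sqrt{2m_1}$ gives

$$\operatorname{Re}\tau'\big((\eta+V)^{-1}\big)\ge\eta\,\|(\eta+V)^{-1}\|_2^2\ge\frac{\eta}{\|\eta+V\|_2^2}\ge\frac1{4\eta}.$$

Hence $m_1\ge cs^2$. ∎

At a fixed $\omega$, however, the second processor can lower the convergence factor. Write $\rho^*(p,k)=\inf_{\lambda>0}\rho$.

**Corollary 5.3.** *(Two processors can beat one) For every $r\in(0,1)$, $\rho^*(2,1)<\rho^*(1,1)$ whenever $\omega$ is close enough to 2.*

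**Proof :** Write $\sqrt r=\cos\chi$ with $0<\chi<\pi/2$, and let $\omega\to2$.

For $p=1$, a point of $\partial\mathcal U$ on the unit circle tends to $e^{2i\chi}$. Its image under $f$ tends to $e^{2i\phi_1}$, where $\phi_1=\chi-\sin\chi\cos\chi$. The line through 1 and $e^{2i\phi_1}$ has distance $\cos\phi_1$ from the origin. So $\liminf\rho^*(1,1)\ge\cos\phi_1$.

For $p=2$ take $\lambda=1/2$. The sets $\partial\mathcal U_2$ stay bounded and stay away from $\beta$. At a limit point $\zeta$, put $u=|\zeta+1|^2/4$ and $x=(|\zeta|^2+1)/2$. Then $u=r\ell(x)$ and $x\ge u+(1-\sqrt u)^2$. The squared modulus in (1.2) tends to $ue^{-r(x-1)/u}=u/x$.

If $x\ge1$, then $u/x\le r$. If $x<1$, then $u<r$. In both cases $u/x\le r/(r+(1-\sqrt r)^2)$. Thus $\limsup\rho^*(2,1)\le\cos\phi_2$, where $\phi_2=\arctan(\sec\chi-1)$.

It remains to see that $\phi_2>\phi_1$. The difference vanishes at $\chi=0$ and at $\chi=\pi/2$. Its derivative has the sign of $1-2(1-2t+2t^2)\sin\chi$, where $t=\cos\chi$. This is positive for $\chi\le\pi/3$, where $1-2t+2t^2\le t$. It is decreasing for $\chi\ge\pi/3$. Hence the difference is positive in between. ∎

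Our last result is an explicit criterion for the number of sweeps on well conditioned problems.

**Corollary 5.4.** *(Number of sweeps for small $r$) Fix $p$, $k$ and $\omega\ne1$. Put*

$$\alpha=\frac{k\omega\beta^{k-1}}{1-\beta^k},\qquad\gamma=\frac{p-1+\alpha^2\beta}{p},\qquad\sigma^2=\frac{p-1+\alpha^2}{p}\,\ell\Big(\frac{p-1+\alpha^2\beta^2}{p-1+\alpha^2}\Big),$$

*with $\sigma>0$. As $r\to0$, $\rho^*(p,k)=(\sigma+|\gamma|/\sigma+o(1))\sqrt r$.*

**Proof :** Let $p\ge2$. Since $\|\mathbf L\|=O(\sqrt s)$, we have $\|\mathbf P'-\beta\|=O(\sqrt s)$. For $|w-\beta^k|\ge C\sqrt s$ it follows that

$$\|(w-1)(w-\mathbf P^k)^{-1}-1\|_2\le C\sqrt s/|w-\beta^k|.$$

So $\partial\mathcal S$ lies within $O(\sqrt s)$ of $\beta^k$. For such $w\in\mathcal W$, one root $\mu_1$ is within $O(\sqrt s)$ of $\beta$, and the others stay away from $\beta$.

On $\mathcal U$ we have $|\zeta-\beta|\ge c\sqrt s$, and hence $sT=O(\sqrt s)$. It follows that $\zeta_1=\beta+\omega\sqrt s\,\xi$ with $c\le|\xi|\le C$, and that

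$$\mu_1=\beta+\omega\sqrt s\,(\xi+\beta/\xi)+O(s).$$

For $l\ge2$ we have $\zeta_l=\mu_l+O(s)$ and $\|\Psi_{\zeta_l}-\Omega\|=O(\sqrt s)$. Substitution gives

$$g=\frac1{w-1}+\frac{\sqrt s}{(1-\beta^k)\alpha\xi}+O(s),$$

$$\frac{\Theta}{1-\beta^k}=1-\sqrt s\Big(\alpha\xi+\frac{p\gamma}{\alpha\xi}\Big)+O(s),\tag{5.1}$$

$$\Big(\frac H{|g|^2}-1\Big)^{1/2}=\frac{1+o(1)}{|\alpha|}\Big(E(|\zeta_1|^2,|\xi|^{-2})-1\Big)^{1/2}+o(1).$$

The function $E(\beta^2,y)$ increases strictly with $y$ up to its pole. It equals $1+\alpha^2/(p-1)$ at $y=\alpha^2/(p\sigma^2)$. Hence $|\alpha\xi|\to\sqrt p\,\sigma$ on $\partial\mathcal S$. By continuity, every ray in the $\xi$–plane yields a point of $\partial\mathcal S$.

For $p=1$, formula (5.1) holds for $1-f(\zeta)^k$, and $|\xi|^2\to\ell(\beta^2)=\sigma^2/\alpha^2$ on $\partial\mathcal U$. In both cases, $\Gamma/(1-\beta^k)$ is within Hausdorff distance $o(\sqrt r)$ of the ellipse

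$$1-\sqrt r\,\big(\sigma e^{i\phi}+(\gamma/\sigma)e^{-i\phi}\big),\qquad0\le\phi<2\pi.$$

To first order, the best stepsize moves the center of this ellipse to the origin. The factor is then its major semiaxis. ∎

Table 5.1 evaluates this formula over the range of $\omega$ used in [Thompson87].

| $\omega$ | $p=1,\ k=1$ | $p=2,\ k=1$ | $p=4,\ k=1$ | $p=2,\ k=2$ | $p=2,\ k\to\infty$ |
|---|---|---|---|---|---|
| 1.2 | 0.91 | 1.32 | 1.68 | 1.38 | 1.41 |
| 1.4 | 1.27 | 1.22 | 1.63 | 1.13 | 1.41 |
| 1.5 | 1.42 | 1.17 | 1.61 | 1.67 | 1.41 |
| 1.8 | 1.79 | 1.06 | 1.54 | 10.02 | 1.41 |

Table 5.1 The limit of $\rho^*/\sqrt r$ as $r\to0$

With one sweep, two processors beat both one and four in the last three rows. With two processors, one sweep beats the limit of many sweeps in every row, and it beats two sweeps except at $\omega=1.4$. These comparisons are per synchronization, so they do not charge for the extra sweeps.

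Both effects reported by Thompson thus occur in this model, although her experiments used sparse linear programs and a line search. Extending the analysis to that setting remains open. For $k\ge2$ we have proved the bounds of Theorem 4.3(a) and (b), but not the convergence of the spectral radius.
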